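# Learning Prediction Suffix Trees with Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Karampatziakis and Kozen showed that a variant of Winnow predicts a binary sequence of length $T$ with at most $\max\{2L/\delta+8\log T/\delta^2,\ 64/\delta^3\}$ mistakes, where $L$ is the $\delta$-hinge loss of any prediction suffix tree of unit $\ell_1$ norm. Against the same trees, and with their choice of feature decay, we give a deterministic learner that makes at most

$$\frac L\delta+O\Big(\min\Big\{\delta^{-3/4}+(L/\delta^2)^{3/7},\ \ \delta^{-9/4}\log^5(2L/\delta^2)\Big\}\Big)$$

mistakes. Analogous bounds hold for every fixed decay. For deterministic learners, the coefficient of $L/\delta$ and the term $\delta^{-3/4}$ are optimal, and an excess logarithmic in $L$ is unavoidable.

## 1. Introduction

A prediction suffix tree (PST) guesses the next symbol of a sequence from weights attached to the suffixes of the past. Margin-based algorithms learn such trees online, with no prior limit on their depth (Dekel et al., 2004; 2009; Karampatziakis & Kozen, 2009). Their guarantees compare the number of mistakes $M$ with the normalized hinge loss $K=L/\delta$ of a tree chosen in hindsight. We call $M-K$ the *regret*. The Winnow bound allows regret linear in $K$, and perceptron bounds give $O(\sqrt K/\delta+1/\delta^2)$. We know of no earlier bound for this problem that grows more slowly than $\sqrt K$.

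This paper improves the dependence on both $\delta$ and $K$, using two observations. First, two mistakes with opposite outcomes in similar contexts force the competitor to lose almost as much as the learner. This leads to a simple algorithm whose regret is at most four times its number of leaves. Second, the features are generated by the sequence itself. As long as a learner keeps being wrong, its predictions determine the next contexts, so it can look ahead and arrange for its mistakes to cancel. An adversary can disrupt this plan, but we make every disruption costly for the competitor. The resulting regret is polylogarithmic in $K$.

Section 2 fixes the setting and recalls the known bounds. Section 3 develops the algorithms and proves the main result, Theorem 4. Section 4 gives lower bounds, Section 5 discusses earlier work, and Section 6 concludes.

## 2. Background

Let $\Sigma=\{-1,+1\}$. In round $t=1,\dots,T$ the learner knows the history $x_t=y_1\cdots y_{t-1}$ and predicts $y_t\in\Sigma$. We write $\lambda$ for the empty string and $s\preceq x$ when $s$ is a suffix of $x$. The children of $s$ are the strings ${+}s$ and ${-}s$ obtained by prepending a symbol. A *full tree* is a finite suffix-closed set of strings in which each node has two children or none.

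Fix a decay $\beta\in(0,1)$ and a margin $\delta\in(0,1]$, both known to the learner. A *competitor* is a family of weights $(v_s)_{s\ne\lambda}$ with $\sum_s|v_s|\le1$. Its score and loss are

$$v(x)=\sum_{\lambda\ne s\preceq x}\beta^{|s|}v_s,\qquad L=\sum_{t=1}^T\max\{0,\delta-y_tv(x_t)\},\qquad K=L/\delta .$$

This is the setting of Karampatziakis and Kozen (2009), who write $\beta=1-\epsilon$ and represent $v$ as $u^+-u^-$ for a probability vector $(u^+,u^-)$. The first score is zero, so $K\ge1$. Put

$$a=\log_2\frac1\beta,\qquad b=\frac\beta{1-\beta},\qquad D=\delta^{-1/(1+a)},\qquad \Lambda=(4+b)D .$$

Their choice $\beta=2^{-1/3}$ gives $a=1/3$ and $D=\delta^{-3/4}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$.

### 2.1. Known Mistake Bounds

**Theorem 1** (Karampatziakis & Kozen, 2009, Theorems 2 and 3). *Balanced Winnow for PSTs, with learning rate $\delta/2$, makes $M\le\max\{2K+8\log T/\delta^2,\ 64/\delta^3\}$ mistakes. For $\beta=2^{-1/3}$ and $T\ge2$, its tree has depth at most $\log_2M+3\log_2\frac52$.*

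The features have Euclidean norm $O(1)$, and $\|v\|_2\le1$. The usual perceptron analysis (see Mohri & Rostamizadeh, 2013) therefore gives $M\le K+O(\sqrt K/\delta+1/\delta^2)$. Dekel et al. (2009) obtain a perceptron-type guarantee while also limiting the growth of the tree.

### 2.2. Oscillation of a Competitor

Fix a competitor. Let $f(x)$ be $v(x)/\delta$ clipped to $[-1,1]$, and put $\ell_t=1-y_tf(x_t)$. Then

$$\ell_t\ge0,\qquad \sum_t\ell_t\le K. \tag{1}$$

Define $\operatorname{osc}(s)=\sup\{f(x)-f(x'):s\preceq x,\ s\preceq x'\}$. If $y_t=-y_{t'}$ and both $x_t$ and $x_{t'}$ end in $s$, then

$$\ell_t+\ell_{t'}\ge2-\operatorname{osc}(s). \tag{2}$$

**Lemma 1.** *We have $\operatorname{osc}(s)\le\min\{2,\beta^{|s|}/\delta\}$ for every $s$, and*

$$\sum_s\beta^{-|s|}\operatorname{osc}(s)\le b/\delta,\qquad \sum_s\operatorname{osc}(s)\le\Lambda .$$

*Proof.* If $x$ and $x'$ end in $s$, only proper descendants $s'$ of $s$ contribute to $v(x)-v(x')$, each at most once. Clipping does not increase differences, so

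$$\operatorname{osc}(s)\le\delta^{-1}\sum_{s'\succ s}\beta^{|s'|}|v_{s'}| .$$

Together with $|f|\le1$, this gives the first claim. Exchanging sums gives the second, since $\sum_{j<|s'|}\beta^{|s'|-j}\le b$. For the third, fewer than $2D$ strings satisfy $2^{|s|}\le D$, and they contribute at most $4D$. The others have $\beta^{-|s|}\ge D^a$, so they contribute at most $b/(\delta D^a)=bD$. □

## 3. Learning Prediction Suffix Trees

We give two algorithms. The first is suited to small losses and the second to large ones. The final learner runs them in succession.

### 3.1. Pairing Mistakes

Algorithm 1 stores a symbol at each leaf and reverses it after each mistake there. The mistakes at a node $s$ thus form consecutive pairs with opposite outcomes, and $m_s$ counts these pairs. The threshold for splitting a leaf depends on its depth and on the current number $N$ of leaves.

**Algorithm 1** Pairing

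1. Start with the single leaf $\lambda$ and $N=1$. Every new leaf $s$ has $\sigma_s=+1$ and $m_s=0$.
2. In round $t$, find the leaf $s\preceq x_t$ and predict $\sigma_s$.
3. On a mistake, set $\sigma_s\leftarrow-\sigma_s$. If $\sigma_s$ has returned to $+1$:
   - set $m_s\leftarrow m_s+1$;
   - if $m_s\ge\delta N\beta^{-|s|}/b$, give $s$ its two children and set $N\leftarrow N+1$.

The leaf in step 2 exists because the depth grows by at most one per round.

**Theorem 2.** *If Algorithm 1 ends with $N$ leaves, then $M\le\sum_t\ell_t+4N\le K+4N$.*

*Proof.* Splits occur only when a pair is completed. So unpaired mistakes occur only at leaves, at most one at each, and $M\le2\sum_sm_s+N$. By (1) and (2),

$$M\le\sum_t\ell_t+N+\sum_sm_s\operatorname{osc}(s).$$

The thresholds never decrease. Hence $m_s\le\delta N\beta^{-|s|}/b$ at every leaf, and $m_s\le\delta N\beta^{-|s|}/b+1$ at each of the $N-1$ internal nodes. By Lemma 1, the last sum is at most $N+2(N-1)$. □

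### 3.2. Growth Bound

By Theorem 2, a bound on the size of the tree is also a bound on the regret.

**Theorem 3.** *The tree of Algorithm 1 has at most $M+1$ nodes. If $N\ge2$, its depth is at most $1+a^{-1}\log_2(bM/\delta)$, and*

$$N\le12\,(bM/\delta)^{1/(2+a)} .$$

*Proof.* Each split takes at least two mistakes and adds two nodes. If the $i$-th split is at $s_i$, then at least $2\delta i\,2^{a|s_i|}/b$ mistakes were made at $s_i$. These facts give the first two claims.

There are $\lfloor N/2\rfloor\ge N/3$ splits with $i\ge N/2$. Fewer than $N/6$ strings have $2^{|s|}\le N/12$. So at least $N/6$ splits have both $i\ge N/2$ and $2^{|s_i|}>N/12$, and

$$M\ge\frac N6\cdot\frac{\delta N}b\Big(\frac N{12}\Big)^a\ge\frac\delta b\Big(\frac N{12}\Big)^{2+a}.\qquad\square$$

### 3.3. Balancing Mistakes

To go further we need mistakes to cancel at all depths at once. This subsection shows how to achieve that while some predictions are fixed in advance. Throughout, $k$ and $U$ are positive integers, and $z_t$ denotes the last $k$ symbols of $x_t$.

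A *rule* is a full tree $A$ of depth at most $k$ whose leaves carry marks in $\{-1,0,+1\}$. For $|x|\ge k$, let $H(x)$ be the mark of the leaf that is a suffix of $x$. Round $t$ is *closed* if $H(x_t)\ne0$, and the learner then predicts $H(x_t)$. Otherwise the round is *open*.

A *surprise* is a mistake in a closed round or a correct prediction in an open round. Between surprises, the learner's choices determine the sequence. Our aim is to make the outcomes of the open mistakes nearly uncorrelated with every competitor, at a small constant cost per surprise.

We use Haar functions, as is done in online discrepancy minimization (Dwivedi et al., 2019; Bansal et al., 2020). Let $\mu$ be a finite nonnegative measure on $\Sigma^k$, and put $\|g\|=\sum_z\mu(z)|g(z)|$. Let $[s]$ be the set of words in $\Sigma^k$ that end in $s$. For $|s|<k$ define

$$h_s=\mathbf 1_{[+s]}-\pi_s\mathbf 1_{[s]},\qquad \pi_s=\mu[{+}s]/\mu[s],$$

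with $\pi_s=1/2$ if $\mu[s]=0$. Let $\mathcal H(\mu)$ consist of these functions and the constant $1$. It has $2^k$ members, each bounded by $1$ in absolute value. At most $k+1\le2k$ of them are nonzero at any word.

**Lemma 2.** *(i) On all of $\Sigma^k$ we have $f=\sum_{h\in\mathcal H(\mu)}\alpha_hh$, where $|\alpha_h|\le2$ and $\sum_h|\alpha_h|\le1+\Lambda$.*

*(ii) For any real numbers $\rho_h$, we have $\sum_h|\rho_h|\,\|h\|\le3k\,\big\|\sum_h\rho_hh\big\|$.*

*Proof.* (i) Let $\bar f=f$ on $\Sigma^k$, and for $|s|<k$ let $\bar f(s)=\pi_s\bar f({+}s)+(1-\pi_s)\bar f({-}s)$. Telescoping along the suffixes of a word gives

$$f=\bar f(\lambda)+\sum_{|s|<k}\big(\bar f({+}s)-\bar f({-}s)\big)h_s .$$

Both $\bar f({+}s)$ and $\bar f({-}s)$ are convex combinations of values of $f$ on $[s]$, so they differ by at most $\operatorname{osc}(s)$. Now use $|\bar f(\lambda)|\le1$ and Lemma 1.

(ii) Let $g=\sum_h\rho_hh$, and let $g_j$ keep only the constant term and the terms with $|s|<j$. Each $h_s$ is supported in $[s]$ and has $\mu$-integral zero. So on each $[s']$ with $|s'|=j$, the function $g_j$ is constant and has the same integral as $g$. Hence $\|g_j\|\le\|g\|$. The functions of one level have disjoint supports, so

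$$\sum_{|s|=j}|\rho_{h_s}|\,\|h_s\|=\|g_{j+1}-g_j\|\le2\|g\| .$$

Adding the $k$ levels and the constant term gives $(2k+1)\|g\|\le3k\|g\|$. □

A rule remembers little about the past. Define the *type* $c(x)$ of a string with $|x|\ge k$ to be its longest suffix that is a prefix of some node of $A$. This is the finite-state closure of a context tree (see Martín et al., 2004).

**Lemma 3.** *There are at most $\min\{k|A|,2^{k+1}\}$ types. For every string $z$, the mark $H(xz)$ depends only on $c(x)$ and $z$.*

*Proof.* Types have length at most $k$, and the nodes of $A$ have at most $1+k(|A|-1)$ prefixes. Let $s$ be the leaf with $s\preceq xz$. Either $s\preceq z$, or $s=s'z$ with $s'\preceq x$. In the second case $s'$ is a prefix of a node, so $s'\preceq c(x)$. In both cases $s\preceq c(x)z$. Thus $s\preceq x'z$ whenever $c(x')=c(x)$. □

For each type $c$, take a string $x$ of that type and extend it by $k$ symbols. At each step append the current mark if it is nonzero, and a fair random sign otherwise. For $z\in\Sigma^k$, let $\mu_c(z)$ be the probability of the extension $z$ if $H(xz)=0$, and zero otherwise. By Lemma 3, $\mu_c$ does not depend on the choice of $x$.

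The learner keeps a vector $\theta$ indexed by the pairs $i=(c,h)$ with $h\in\mathcal H(\mu_c)$. Given $x$ with $|x|\ge2k$, write $x=x'z$ with $|z|=k$, and set

$$\phi_{c,h}(x)=\begin{cases}h(z)&\text{if }H(x)=0\text{ and }c=c(x'),\\0&\text{otherwise.}\end{cases}$$

The parameters are

$$\kappa=\frac1{288k^2},\qquad \eta=\frac\kappa{36k},\qquad \gamma=\frac\eta{2^{2k+1}+U},\qquad w=\frac1\eta\ln\frac2\gamma .$$

We measure $\theta$ by $\Psi(\theta)=\sum_i\psi(\theta_i)$, where

$$\psi(q)=\frac1\eta\ln(1+\gamma\cosh\eta q)\ \ge\ \max\{0,|q|-w\}. \tag{3}$$

Put $\omega(q)=\gamma\cosh\eta q/(1+\gamma\cosh\eta q)$. Differentiation gives

$$|\psi'|\le\omega\le\min\{1,|\psi'|+\gamma\},\qquad 0\le\psi''=\eta(\omega-\psi'^2)\le\eta\omega,\qquad |\omega'|\le\eta\omega .$$

Since $e^{\eta k}\le2$, it follows that for $|q'-q|\le k$,

$$\omega(q')\le2\omega(q),\qquad |\psi'(q')-\psi'(q)|\le2\eta k\,\omega(q). \tag{4}$$

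For a *state* $\xi=(x,\theta)$ with $|x|\ge2k$, define

$$F(\xi)=\sum_i\psi'(\theta_i)\phi_i(x),\qquad W(\xi)=\sum_i\omega(\theta_i)|\phi_i(x)|,\qquad I(\xi)=\mathbf 1\{H(x)=0\}.$$

Then $|F|\le W\le2k$.

Consider an auxiliary Markov chain that moves from $(x,\theta)$ to $(xy,\theta+y\phi(x))$. If $H(x)\ne0$, it takes $y=H(x)$. Otherwise $y$ is a random sign with mean $-\kappa\operatorname{sign}F(\xi)$. This chain only serves to define a potential; the actual sequence is arbitrary. Write $Qg(\xi)$ for the expected value of $g$ after one step from $\xi$. Taylor's theorem and (4) give $\Psi(\theta+y\phi(x))\le\Psi(\theta)+yF+\eta W$. Therefore

$$Q\Psi\le\Psi+r+\gamma I,\qquad\text{where}\quad r=\eta W-\kappa|F|-\gamma I. \tag{5}$$

The function $r$ can be positive, but its expectation $k$ steps ahead cannot.

**Lemma 4.** *At every state, $Q^kr\le0$.*

*Proof.* Start at $(x,\theta)$, let $c=c(x)$, and take norms with respect to $\mu_c$. Define functions on $\Sigma^k$ by

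$$F_0=\sum_h\psi'(\theta_{c,h})\,h,\qquad W_0=\sum_h\omega(\theta_{c,h})\,|h| .$$

After $k$ steps the state is $\xi'=(xz,\theta')$, with $\|\theta'-\theta\|_\infty\le k$. If $H(xz)\ne0$, then $r(\xi')=0$. Otherwise (4) gives $W(\xi')\le2W_0(z)$ and $|F(\xi')|\ge|F_0(z)|-2\eta kW_0(z)$. As $2\kappa k\le1$,

$$r(\xi')\le3\eta W_0(z)-\kappa|F_0(z)|-\gamma .$$

The probability of such a $z$ lies between $(1-\kappa)^k\mu_c(z)\ge\mu_c(z)/2$ and $(1+\kappa)^k\mu_c(z)\le2\mu_c(z)$. Hence

$$Q^kr\le6\eta\|W_0\|-\frac\kappa2\|F_0\|-\frac\gamma2\|1\| .$$

By $\omega\le|\psi'|+\gamma$ and Lemma 2(ii), $\|W_0\|\le3k\|F_0\|+2k\gamma\|1\|$. The claim follows because $18\eta k=\kappa/2$ and $12\eta k\le1/2$. □

We turn this into a one-step inequality by the standard device of adding the expected intermediate drifts to the potential:

$$G=\sum_{j=0}^{k-1}Q^jr,\qquad V=\Psi+G .$$

Lemma 4 gives $QG=G-r+Q^kr\le G-r$. Also $|r|\le3k\kappa$. With (5), these give

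$$QV\le V+\gamma I,\qquad |G|\le3k^2\kappa=\tfrac1{96}. \tag{6}$$

The *balancer* for the rule starts with $\theta=0$, in any round whose history has length at least $2k$. In an open round it finds a sign $y$ that minimizes $V(x_ty,\theta+y\phi(x_t))$, preferring $+1$ in a tie, and predicts $-y$. After an open mistake it adds $y_t\phi(x_t)$ to $\theta$. It leaves $\theta$ unchanged in all other rounds.

**Lemma 5.** *Suppose a run of the balancer has $E$ surprises, and its set $J$ of open mistakes has $|J|\le U$. Then for every competitor,*

$$\sum_{t\in J}y_tf(z_t)\le k|A|(1+\Lambda)w+3+\frac E{24}.$$

*Proof.* We bound the change in $V$ using (6).

- In a closed round without a mistake, the state moves to its only successor in the chain, so $V$ does not increase.
- In an open mistake, the state moves to the better of its two successors, so $V$ increases by at most $\gamma$.
- In a surprise, $\Psi$ is unchanged, so $V$ increases by at most $1/48$.

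There are at most $2^{2k+1}$ coordinates and $\psi(0)\le\gamma/\eta$, so $\Psi(0)+\gamma U\le1$. The final vector therefore satisfies $\Psi(\theta)\le1+(E+1)/48$.

For each type $c$, expand $f=\sum_h\alpha_{c,h}h$ by Lemma 2(i). This expansion holds also at words of $\mu_c$-measure zero, which can occur early in the run or soon after a surprise. By (3),

$$\sum_{t\in J}y_tf(z_t)=\sum_{c,h}\alpha_{c,h}\theta_{c,h}\le w\sum_{c,h}|\alpha_{c,h}|+2\Psi(\theta).$$

Lemmas 2(i) and 3 bound $\sum_{c,h}|\alpha_{c,h}|$ by $k|A|(1+\Lambda)$. □

### 3.4. Learning the Rule

It remains to choose rules so that the competitor's loss pays for the surprises. We close a leaf only after many correct predictions of one symbol there. Each later mistake at that leaf can then be paired with a correct round of opposite outcome. Such a pair costs the learner one mistake and the competitor at least $2-\operatorname{osc}(s)$.

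**Algorithm 2** Balancing

1. **Stages.** Let $k$ be the least positive integer with $\beta^k\le\delta$. A stage lasts until $U=\lceil\delta\beta^{-k}\rceil$ mistakes have been made in it. Then $k$ is doubled and a new stage begins. In each stage put
$$n=\lceil2\Lambda\rceil,\qquad Z=\big\lceil12\big(2nk(1+\Lambda)w+3\big)\big\rceil .$$
Predict $+1$ in the first $2k$ rounds of the stage, and then run successive epochs.
2. **Epochs.** An epoch starts with the tree $\{\lambda\}$ and a cycle at its root. It ends as soon as $n$ cycles have been completed.
3. **Cycles.** A cycle at a leaf $s$ proceeds as follows, counting only its own rounds at $s$.
   - Mark $s$ with $0$ until some symbol $\sigma$ has been predicted correctly $Z$ times.
   - Then mark $s$ with $\sigma$ until $Z$ further mistakes have occurred. This completes the cycle.
   - If the epoch continues and $|s|<k$, split $s$ and start a cycle at each child. If it continues and $|s|=k$, start a new cycle at $s$.
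4. **Predictions.** Use the balancer for the current rule. Restart it whenever the rule changes or an epoch begins.

**Lemma 6.** *Suppose Algorithm 2 is started in any round and makes $M$ mistakes. Summing over the rounds in which it runs,*

$$M\le\sum_t\ell_t+O\big(D^3\log^5(2+M/\delta)\big).$$

*Proof.* Fix a stage and put $\ell'_t=1-y_tf(z_t)$. Consider one of its epochs, possibly unfinished, in which $i\le n$ cycles are completed.

The epoch has fewer than $2n$ cycles, and its tree has fewer than $2n$ nodes. Each cycle contains at most $3Z$ surprises, so the epoch has at most $6nZ$. The balancer is started at the beginning, when a leaf is closed, and after at most $n-1$ completions. This makes at most $3n$ runs. Let $J$ be the set of open mistakes of the epoch. Lemma 5 and the choice of $Z$ give

$$|J|-\sum_{t\in J}\ell'_t=\sum_{t\in J}y_tf(z_t)\le3n\cdot\frac Z{12}+\frac{6nZ}{24}=\frac{nZ}2. \tag{7}$$

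Now take a cycle at $s$ with $m\le Z$ closed mistakes. They all have outcome $-\sigma$. Give them distinct *partners* among the correct open rounds of that cycle with outcome $\sigma$. As in (2), the losses $\ell'$ of a pair sum to at least $2-\operatorname{osc}(s)$. If $|s|=k$, both words $z_t$ equal $s$, and the sum is exactly $2$. So $m$ minus the total loss of these pairs is at most $-m+Z\operatorname{osc}(s)$ when $|s|<k$, and at most $-m$ when $|s|=k$.

A node with $|s|<k$ has at most one cycle per epoch, and completed cycles have $m=Z$. By Lemma 1, these bounds sum over the epoch to at most $Z\Lambda-iZ$. Let $S$ consist of all mistakes and partners of the epoch. Adding (7) and using $\Lambda\le n/2$,

$$(\text{mistakes in the epoch})-\sum_{t\in S}\ell'_t\le(n-i)Z .$$

The right side is zero for a finished epoch, and a stage has at most one unfinished epoch.

The sets $S$ of a stage contain at most $2U$ rounds in all. By Lemma 1, $|\ell'_t-\ell_t|\le\beta^k/\delta$. Since $U\le2\delta\beta^{-k}$, replacing $\ell'$ by $\ell$ costs at most $4$. The remaining losses $\ell_t$ are nonnegative. So the mistakes of the stage exceed its total loss by at most $2k+4+nZ$.

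Finally, $\ln U=O(k)$, so $w=O(k^4)$ and $nZ=O(D^3k^5)$. Because $k$ doubles, the last stage dominates the sum over stages. We may assume $M\ge1$. If the last stage is the first, then $k=O(\log(2/\delta))$. Otherwise the preceding stage shows that $\delta\beta^{-k/2}\le M$. In both cases $k=O(\log(2+M/\delta))$. □

The *combined learner* runs Algorithm 1 until the first round after which $N\ge D^3\log^5(2+M/\delta)$, where $M$ counts the mistakes so far. It then switches to Algorithm 2. It needs neither $T$ nor $L$. We can now state the main result.

**Theorem 4.** *Fix $\beta\in(0,1)$. For every $\delta\in(0,1]$, every sequence, and every competitor with loss $L=\delta K$, the combined learner makes*

$$M\le K+O\Big(\min\Big\{D+(K/\delta)^{1/(2+a)},\ \ D^3\log^5(2K/\delta)\Big\}\Big)$$

*mistakes. Algorithm 1 alone attains the first expression in the minimum.*

*Proof.* Put $p=1/(2+a)$ and $X=M/\delta$, and let

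$$B_1(X)=(2+X)^p,\qquad B_2(X)=D^3\log^5(2+X).$$

We first show that

$$M-K\le O\big(\min\{B_1(X),B_2(X)\}\big). \tag{8}$$

If there is no switch, then $N<B_2(X)$, and (8) follows from Theorems 2 and 3.

Suppose the switch occurs when $M/\delta=X_0$. As $N$ grows by at most one per round, $N\le B_2(X_0)+1$ at that time. Theorem 2, Lemma 6 and (1) give $M-K\le O(B_2(X))$. Also $B_2(X_0)\le N=O(B_1(X_0))$ by Theorem 3. The function $(2+X)^p/\log^5(2+X)$ is positive, continuous and eventually increasing on $[0,\infty)$. It is therefore nondecreasing up to a constant factor. Hence $B_2(X)=O(B_1(X))$, which proves (8).

If $M\le2K$, substitute $X\le2K/\delta$ in (8). If $M>2K$, then (8) gives $M=O((M/\delta)^p)$. Since $p/(1-p)=1/(1+a)$, this means $M=O(D)$, which is within both claimed bounds. For Algorithm 1 alone, the same two cases apply with $B_1$ only. □

Since $(K/\delta)^p=K^pD^{1-p}$, Algorithm 1 already makes at most $2K+O(D)$ mistakes. For $\beta=2^{-1/3}$, this replaces both $\log T/\delta^2$ and $1/\delta^3$ in Theorem 1 by $O(\delta^{-3/4})$. Its tree then has $O(1+\min\{M,(M/\delta)^{3/7}\})$ nodes, and each round follows one path in it.

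Algorithm 2 is more expensive, because evaluating $V$ enumerates continuations of length up to $k$. For fixed $\beta$, its storage and its number of real operations per round are polynomial in $(1+M)/\delta$.

## 4. Lower Bounds

Every deterministic learner errs in all rounds of some sequence of each length $T$. The zero competitor has $K=T$ on that sequence, so the coefficient of $K$ cannot be below one. The next theorem concerns the remaining terms.

**Theorem 5.** *Fix any deterministic learner and any $\delta\in(0,1]$.*

*(i) There are a sequence and a competitor with $K=1$ and $M>D/80$.*

*(ii) For all sufficiently large $T$, there are a sequence and a competitor with $K\le T$ and $M-K=\Omega(\log T)$.*

*Proof.* (i) If $D<8$, one mispredicted symbol suffices. Otherwise choose $j\ge1$ such that $T=2^j$ satisfies $D/8<T\le D/4$.

There are $2^{2^{j-1}-j}$ cyclic binary sequences of length $2^j$ that contain every block of length $j$ exactly once (de Bruijn, 1946). Their rotations give $2^{T/2}$ words. For a deterministic learner, the positions of the mistakes determine the word. Since $\sum_{i\le T/10}\binom Ti\le2^{0.47T}$, one of these words causes more than $T/10>D/80$ mistakes.

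On this word, the strings $s_t$ formed by the last $\min\{j,t-1\}$ symbols of $x_t$ are distinct for $2\le t\le T$. Put $g(s_t)=y_t$ for these $t$, and $g=0$ on all other strings. For $1\le|s|\le j$, let

$$v_s=\delta\beta^{-|s|}\big(g(s)-g(\operatorname{parent}s)\big),$$

and set all other weights to zero. Telescoping gives $v(x_t)=\delta y_t$ for $t\ge2$, so $K=1$. Also $\|v\|_1\le4\delta2^{(1+a)j}=4(T/D)^{1+a}\le1$.

(ii) Take the sequence of length $T$ on which the learner always errs, and define

$$S_s(t)=\sum_{\tau\le t:\ s\preceq x_\tau}y_\tau,\qquad R=\max_{t\le T,\ s\ne\lambda}\beta^{|s|}|S_s(t)| .$$

On the first $t$ rounds, a competitor with the single weight $v_s=\pm\delta$, suitably signed, has $K=t-\beta^{|s|}|S_s(t)|$. So some prefix has regret $R$ against a competitor with $K\le T$. We bound $R$ from below.

Let $\sigma$ be a most frequent symbol among $y_1,\dots,y_{T-1}$, and let $n_i$ count the rounds whose history ends in $i$ copies of $\sigma$. Then $n_1\ge(T-1)/2$. At least $(n_i-R\beta^{-i})/2$ of the rounds counted by $n_i$ have outcome $\sigma$. Each of these, except possibly round $T$, is followed by a round counted by $n_{i+1}$. Thus

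$$n_i\le2n_{i+1}+R\beta^{-i}+2 .$$

A run of $j+1$ copies of $\sigma$ changes $S_\sigma$ by $j$ in its last $j$ rounds, whereas $|S_\sigma|\le R/\beta$ throughout. Hence $n_{j+1}=0$ for $j=\lfloor2R/\beta\rfloor+1$. Iterating the recurrence gives

$$\frac{T-1}2\le\sum_{i=1}^j2^{i-1}(R\beta^{-i}+2)\le(R+2)(2/\beta)^{2R/\beta+1},$$

so $R=\Omega(\log T)$. □

Consider the best worst-case regret of a deterministic learner over sequences and competitors with $K\le K_0$. By Theorems 4 and 5, it is $\Theta(D)$ when $1\le K_0\le D$ and $\delta$ is small. For fixed $\delta$ and large $K_0$, it lies between $\Omega(\log K_0)$ and a constant times $\log^5K_0$.

A sharper analysis of the Winnow algorithm could not give these results. Let $\beta=2^{-1/3}$ and $\delta\le1/8$, and take the largest $j$ with $2^j\le(4\delta)^{-3}$. Repeat $2^j$ times the block consisting of $j$ minus signs and one plus sign. Give weight $-\delta/\beta$ to both strings of length one, and weight $2\delta\beta^{-j}$ to the string of $j$ minus signs. This competitor has norm at most $4\delta\beta^{-j}\le1$, and $K=1$.

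A tree of depth below $j$ gives the same score in the last two rounds of a block. Winnow changes its tree only after mistakes, so it errs in every block until its depth reaches $j$. By the depth bound of Theorem 1, it makes at least $2^j/16=\Omega(\delta^{-3})$ mistakes. Algorithm 1 makes $O(\delta^{-3/4})$.

## 5. Related Work

The closest results are those of Karampatziakis and Kozen (2009) and Dekel et al. (2004; 2009), from whom we take the model and the principle that mistakes should govern the growth of the tree. Kim and Walder (2018) extend this line to approximate suffix matching. Mixture methods (Willems et al., 1995; Helmbold & Schapire, 1997) compete with prunings of a tree under logarithmic or absolute loss.

Ziv and Merhav (2007) extend a context once it has been used often enough, and also consider thresholds that depend on depth. Algorithm 1 follows that pattern. It differs in counting pairs of mistakes and in scaling the threshold with the size of the tree. The exponent $1/(1+a)$ in $D$ is the familiar entropy exponent for functions of smoothness $1+a$ (Birman & Solomjak, 1967). Online regression over such classes with general convex losses has regret of order $\sqrt T$ (Liautaud et al., 2025). Our bounds can be smaller because they count the learner's mistakes and make no claim about its own hinge loss.

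Section 3.3 borrows from discrepancy theory. Hyperbolic cosine potentials are classical in balancing games (Spencer, 1977). Dwivedi et al. (2019) control Haar coefficients by slightly biasing independent samples. Bansal et al. (2020) combine Haar functions with anti-concentration inequalities, of which Lemma 2(ii) is a variant. Those two papers assume independent arrivals. Here the contexts depend on earlier outcomes, the outcomes are adversarial, and the learner is deterministic. The types, the bounded correction $G$ and the accounting of surprises deal with these differences. Choosing the better successor of a state is the method of conditional expectations.

## 6. Conclusions

A deterministic learner can match the normalized hinge loss of every unit-norm PST up to a term that is polylogarithmic in that loss and independent of the length of the sequence. When the loss is small, a simple splitting rule attains the optimal dependence on the margin.

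Some gaps remain. Our constants depend on $\beta$, whereas those of the Winnow mistake bound do not. For large losses, the upper bound $D^3\log^5(2K/\delta)$ does not match the lower bound of order $D+\log K$. We also do not know whether polylogarithmic regret can be achieved with the small memory of Algorithm 1.
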